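\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf #1.}}
\def\odt{{\textstyle\frac12}}
\def\l{\ell}
\def\tP{\tilde P}
\def\tE{\tilde E}
\def\one{{\bf 1}}
\def\qed{\hfill$\Box$}

\begin{document}

\title{\bf A Short Proof of Exact Bayesian Inference\\ on Infinite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter's tree mixture prior decides by a fair coin whether a cell is uniform or is bisected, with no bound on the depth. His main result is that, for distinct data points, a finite recursion gives exactly the evidence, the predictive density, the distribution of the model dimension, and the expected tree heights. We give a short proof that works directly on the infinite tree. The numbers computed by the recursion define a random tree. A telescoping product, known at bounded depth, shows that its law is proportional to prior times likelihood, and finiteness of the tree identifies the constant. This one step replaces both the derivation of the evidence recursion and its solution at infinite depth. We also prove weak consistency for every atomless sampling distribution, and almost surely linear size of the recursion for sampling densities in $L^r$, $r>1$.
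\end{abstract}

\section{INTRODUCTION}

\paradot{Inference}
A histogram estimates a density from i.i.d.\ data once its bins have been chosen. The tree mixture model of Hutter \cite{Hut04} avoids this choice by averaging over all partitions obtainable by repeated bisection. There are infinitely many, yet the average can be computed exactly. The main result of \cite{Hut04} is a recursion for the evidence and several posterior summaries, together with closed forms that end the recursion as soon as the data points are separated. We state it as Theorem~\ref{thmMain}, and its cost as Proposition~\ref{propTime}.

\paradot{Earlier proofs}
Hutter starts with trees of height $m<\infty$ and obtains each recursion by integrating against a prior built from delta functions. He then lets $m\to\infty$ for each quantity in turn, using a generating function for the dimension. The details are in \cite{Hut09}.

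Wong and Ma \cite{WM10} treat a larger class of priors, the optional P\'olya trees. They construct the prior as a limit in total variation (their Theorem~1), derive the evidence recursion by conditioning on the root, and read off that the posterior is again an optional P\'olya tree (Theorem~3). The value at a cell with one point comes from unrolling the recursion into a series (Example~4). This is the simplest earlier treatment of unbounded depth that we know.

\paradot{Trees of bounded depth}
The evidence recursion has the same form as context tree weighting \cite{WST95}. At bounded depth it is well known that a branching process prior has a branching process posterior \cite{NSKM21,CR21,PK22}. In \cite{NSKM21,PK22} the normalizing constant is supplied by a separate result on sums over trees. Closest to our calculation is equation (2.9) of Castillo and Randrianarisoa \cite{CR21}, which is (\ref{eqLocal}) below written in terms of odds. Thus neither the form of the posterior nor the cancellation behind it, a Doob $h$-transform, is ours.

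\paradot{Our proof}
What is new is the way the cancellation is used. We do not derive the evidence recursion. We take the numbers it outputs, assume nothing about their meaning, and use them to bias the coins of the prior. On finite trees the biased process has density
\[
  \frac{\mbox{prior}\times\mbox{likelihood}}{\mbox{output of the recursion}}.
\]
Only finitely many coins have been biased, so the tree is still finite and this density has total mass one. Hence the output is the evidence and the biased process is the posterior. The recursion and its terminal value are verified at the same time.

The argument needs no limiting construction of the prior, no induction over depth or over trees, no integration over subtrees, and no unrolling of an infinite recursion. Its only integral is the Beta integral. The remaining closed forms become statements about fair coins, and the limit $m\to\infty$ is a consequence rather than a step of the proof.

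\paradot{Contents}
Section~\ref{secModel} sets up the model. Section~\ref{secQI} states the theorem and proves the recursions. Section~\ref{secInf} finishes the proof and then covers repeated points and consistency. Section~\ref{secAlg} gives the algorithm and its running time, and Section~\ref{secDisc} concludes.

\section{THE TREE MIXTURE MODEL}\label{secModel}

\paradot{Cells and data}
A node is a finite binary string $z$, of length or level $\l(z)$. The root is the empty string $\epsilon$, and the children of $z$ are $z0$ and $z1$. Let $\Gamma_\epsilon=[0,1)$, and let $\Gamma_{z0}$, $\Gamma_{z1}$ be the two half-open halves of $\Gamma_z$. Of the data $D=(x^1,\dots,x^n)$, let $n_z$ points lie in $\Gamma_z$. Theorem~\ref{thmMain} uses only this nested halving. It therefore applies to all domains in \cite{Hut04}, where points count as distinct if some cell separates them.

A {\em tree} $t$ is a prefix-closed set of nodes, possibly empty, thought of as the cells that get split. Its set of {\em leaves} $\partial t$ consists of the nodes outside $t$ that are the root or have their parent in $t$. A finite tree has $|t|+1$ leaves, whose cells partition $[0,1)$.

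\paradot{The prior}
Fix a maximal height $m\le\infty$. Every node carries a coin $S_z\in\{0,1\}$ and a proportion $\theta_z\in(0,1)$. Under the prior $P$ all these variables are independent, $\theta_z$ is uniform, and
\[
  P[S_z=1]=s_z:=\begin{cases}\odt&\mbox{if }\l(z)<m,\\ 0&\mbox{otherwise.}\end{cases}
\]
Let $T_z$ be the set of nodes $y$ at or below $z$ such that all coins on the path from $z$ to $y$, ends included, show 1. Put $T:=T_\epsilon$. Then
\begin{equation}\label{eqFinite}
  P[T_z\mbox{ is finite}]=1 .
\end{equation}
For $m<\infty$ this is obvious. For $m=\infty$ the probability $\rho$ does not depend on $z$ and satisfies $\rho=\odt+\odt\rho^2$, that is, $(1-\rho)^2=0$.

Label the edges from $z$ to $z0$ and $z1$ with $\theta_z$ and $1-\theta_z$. Let $\Theta_{z,y}$ be the product of the labels from $z$ down to $y$, with $\Theta_{z,z}=1$. The random density $q$ spreads mass $\Theta_{\epsilon,y}$ uniformly over $\Gamma_y$ for each $y\in\partial T$. It is a function of $T$ and $\theta_T:=(\theta_z)_{z\in T}$. This is the prior of \cite{Hut04}: a cell is uniform with probability $\odt$, and otherwise its mass is divided in a uniformly random proportion and its halves are treated independently by the same rule.

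\paradot{Likelihood and weight}
The value $q(x)$ has one factor $2\theta_z$ or $2-2\theta_z$ for each $z\in T$ with $x\in\Gamma_z$. Hence
\begin{equation}\label{eqLik}
  p(D|q):=\prod_{i=1}^n q(x^i)=\prod_{z\in T}L_z(\theta_z),
  \qquad L_z(\theta):=(2\theta)^{n_{z0}}(2-2\theta)^{n_{z1}} .
\end{equation}
By the Beta integral, $w_zL_z$ is the Beta$(n_{z0}+1,n_{z1}+1)$ density, where
\[
  w_z:=2^{-n_z}\frac{(n_z+1)!}{n_{z0}!\,n_{z1}!}.
\]
Note that $w_z=1$ if $n_z\le1$.

\section{QUANTITIES OF INTEREST}\label{secQI}

\paradot{What is to be computed}
The evidence is $p(D):=E[p(D|q)]$, and the posterior is the prior reweighted by $p(D|q)/p(D)$. The predictive density $p(x|D):=E[q(x)|D]=p(D,x)/p(D)$ is a ratio of evidences, and so are the higher posterior moments of $q$. The model dimension, the height at $x$, and the average height of the subtree at $z$ are
\begin{equation}\label{eqSums}
  N_z:=|T_z|,\qquad
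  h_z(x):=\sum_{y\in T_z}\one[x\in\Gamma_y],\qquad
  \bar h_z:=\sum_{y\in T_z}\Theta_{z,y}.
\end{equation}
We drop the index at the root. Thus $\bar h=\int h(x)q(x)dx$, there are $N+1$ bins, and the bin containing $x$ has length $2^{-h(x)}$.

\paradot{The recursion}
Assume that $m<\infty$ or that the data points are distinct. Then
\[
  K:=\{z:\ n_z\ge2,\ \l(z)<m\}
\]
is a finite tree. Working upward from its leaves, define positive numbers
\begin{equation}\label{eqRec}
  p_z:=1\quad(z\notin K),\qquad
  p_z:=\frac12\Big(1+\frac{p_{z0}\,p_{z1}}{w_z}\Big)\quad(z\in K).
\end{equation}
The equation $p_z=1-s_z+s_zp_{z0}p_{z1}/w_z$ then holds at {\em every} node. On $K$ it is the definition. Off $K$ we have $p_z=1$, and either $s_z=0$ or $p_{z0}=p_{z1}=w_z=1$. So there is a number $g_z\in[0,1]$ with
\begin{equation}\label{eqLocal}
  g_z=\frac{s_z\,p_{z0}\,p_{z1}}{w_z\,p_z},\qquad 1-g_z=\frac{1-s_z}{p_z},
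\end{equation}
and $g_z=s_z$ off $K$. Let $\tP$ be the law under which all coins and proportions are independent, $\tP[S_z=1]=g_z$, and $\theta_z$ has density $w_zL_z$. Put
\[
  d_z(k):=\tP[N_z=k],\qquad H_z(x):=\tE[h_z(x)],\qquad \bar H_z:=\tE[\bar h_z].
\]

\begin{theorem}[Exact inference]\label{thmMain}
Let $m\le\infty$. If $m=\infty$, assume that the points of $D$ are distinct.
\begin{itemize}
\item[(i)] The evidence is $p(D)=p_\epsilon$.
\item[(ii)] The posterior of $(T,\theta_T)$, and hence of $q$, is its law under $\tP$, and $T$ is almost surely finite. In particular $P[N=k|D]=d_\epsilon(k)$, $E[h(x)|D]=H_\epsilon(x)$ and $E[\bar h|D]=\bar H_\epsilon$.
\item[(iii)] At every node $z$,
\begin{align*}
  d_z(0)&=1-g_z,\qquad d_z(k+1)=g_z\sum_{i=0}^k d_{z0}(i)\,d_{z1}(k-i),\\
  H_z(x)&=\one[x\in\Gamma_z]\;g_z\big(1+H_{z0}(x)+H_{z1}(x)\big),\\
  \bar H_z&=g_z\Big(1+\frac{n_{z0}+1}{n_z+2}\bar H_{z0}+\frac{n_{z1}+1}{n_z+2}\bar H_{z1}\Big).
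\end{align*}
\item[(iv)] If $m=\infty$ and $n_z\le1$, then
\[
  d_z(k)=a_k:=\frac{1}{2(k+1)4^k}\binom{2k}{k},\qquad
  H_z(x)=\one[x\in\Gamma_z],\qquad \bar H_z=1 .
\]
\item[(v)] For distinct data, $p(D)$, $P[N=k|D]$, $E[h(x)|D]$ and $E[\bar h|D]$ converge as $m\to\infty$ to their values at $m=\infty$.
\end{itemize}
\end{theorem}

The description of the whole posterior in (ii) is that of \cite{WM10}, and the rest is due to \cite{Hut04}. The numbers indexed by $z$ depend only on the data $D_z$ in $\Gamma_z$. Applying the theorem with $z$ as the root identifies them with the subtree quantities of \cite{Hut04}. For example, $p_z$ is the subtree evidence $p_z(D_z)$.

\paradot{Evidence and posterior: proof of (i) and (ii)}
For a finite tree $t$, the event $T=t$ says that the coins show 1 on $t$ and 0 on $\partial t$. So $(T,\theta_T)$ has prior density
\[
  \pi(t,\theta)=\prod_{z\in t}s_z\prod_{z\in\partial t}(1-s_z)
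\]
with respect to counting measure in $t$ and Lebesgue measure in $\theta\in(0,1)^t$. By (\ref{eqLocal}), its density under $\tP$ is
\begin{align}
  \tilde\pi(t,\theta)
  &=\prod_{z\in t}g_zw_zL_z(\theta_z)\prod_{z\in\partial t}(1-g_z)\nonumber\\
  &=\prod_{z\in t}s_zL_z(\theta_z)\frac{p_{z0}\,p_{z1}}{p_z}\prod_{z\in\partial t}\frac{1-s_z}{p_z}
  \;=\;\frac{\pi(t,\theta)\,p(D|q)}{p_\epsilon}.\label{eqKey}
\end{align}
The last step uses (\ref{eqLik}) and telescopes: each node of $t\cup\partial t$ occurs once in a denominator and, unless it is the root, once in a numerator.

Now $T\subseteq K\cup\bigcup_{z\in\partial K}T_z$. Off $K$ the coins have their prior law, so by (\ref{eqFinite}) the tree $T$ is finite $\tP$-almost surely. Hence $\tilde\pi$ has total mass one, and summing and integrating (\ref{eqKey}) gives $1=p(D)/p_\epsilon$. This is (i). With $p_\epsilon=p(D)$, equation (\ref{eqKey}) is Bayes' formula, which is (ii).

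\paradot{Dimension and height: proof of (iii)}
Directly from (\ref{eqSums}),
\begin{align*}
  N_z&=S_z\,(1+N_{z0}+N_{z1}),\\
  h_z(x)&=\one[x\in\Gamma_z]\;S_z\,\big(1+h_{z0}(x)+h_{z1}(x)\big),\\
  \bar h_z&=S_z\,\big(1+\theta_z\bar h_{z0}+(1-\theta_z)\bar h_{z1}\big).
\end{align*}
Under $\tP$ the coin $S_z$, the proportion $\theta_z$ and the two subtrees are independent, and $\tE[\theta_z]=(n_{z0}+1)/(n_z+2)$. Take the distribution of the first line and the expectations of the other two.

\section{INFINITE TREES}\label{secInf}

\paradot{Below the separation level: proof of (iv)}
If $m=\infty$ and $n_z\le1$, all coins at and below $z$ are fair under $\tP$. A tree with $k$ nodes has $k+1$ leaves, so it has probability $2^{-2k-1}$. The number of such trees is the Catalan number $\frac1{k+1}\binom{2k}{k}$. Hence $d_z(k)=a_k$.

For $x\notin\Gamma_z$ we have $h_z(x)=0$. For $x\in\Gamma_z$, both $h_z(x)$ and $\bar h_z$ have the form $\sum_{y\in T_z}c_y$, where the $c_y\ge0$ are independent of the coins and add up to 1 over all nodes $j$ levels below $z$, for each $j\ge0$. Such a node lies in $T_z$ with probability $2^{-j-1}$. So both expectations equal $\sum_{j\ge0}2^{-j-1}=1$.

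\paradot{\boldmath The limit $m\to\infty$: proof of (v)}
Let $m$ exceed the level of every node with $n_z\ge2$. Then $K$ and all $p_z$ are the same as for $m=\infty$, so the evidence is the same. The $g_z$ are also the same for $\l(z)<m$, and vanish otherwise. By (ii), the posterior at height $m$ is therefore obtained from the one at infinite height by deleting from $T$ all nodes of level $m$ or more. As $m$ grows, the sums (\ref{eqSums}) increase and, $T$ being finite, reach their final values. The probabilities converge by bounded convergence and the expectations by monotone convergence. This completes the proof of Theorem~\ref{thmMain}.\qed

\paradot{Repeated points}
For $m=\infty$, repeated points are set aside in \cite{Hut04} and worked out in \cite{Hut09}. Double points are needed for $p(x|D)$ at $x\in D$, and for the variance of $q(x)$ at $x\notin D$. The same proof covers them.

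Suppose no point occurs more than twice. At the nodes whose cell holds just one double point we have $w_z=\frac34$, and we set $p_z:=\frac32$. This solves (\ref{eqRec}) there, with $g_z=\frac23$. The finitely many other nodes of $K$ are filled in as before. Now $K$ consists of a finite set and finitely many infinite paths, and $\tP$-almost surely each of these paths has a coin showing 0. So $T\cap K$ is finite, and then so is $T$, by (\ref{eqFinite}). Parts (i)--(iv) follow as before. At finite height these nodes have $p_z=\frac32-\frac12(\frac23)^{m-\l(z)}$ for $\l(z)\le m$, so the evidence again converges as $m\to\infty$.

If $x$ occurs $k\ge3$ times, the evidence is infinite and Bayes' formula does not apply. To see this, integrate out the proportions to get $p(D)=E\prod_{y\in T}w_y^{-1}$, and choose $z$ whose cell holds $x$ and no other value. With positive probability, the nodes of $T$ outside the subtree at $z$ are exactly the proper prefixes of $z$. This event is independent of that subtree, and on it the product is a positive constant times $b^{h_z(x)}$, where $b=2^k/(k+1)\ge2$. Finally $E[b^{h_z(x)}]=\sum_j2^{-j-1}b^j=\infty$.

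\paradot{\boldmath Consistency ($n\to\infty$)}
Weak consistency is announced in \cite{Hut04} and proved in \cite{Hut09}. For bounded densities it is also obtained in \cite{WM10}, through Schwartz's theorem. It follows quickly from part (ii).

\begin{proposition}[Consistency]\label{propCons}
Let the data be i.i.d.\ from a distribution $\dot q$, without atoms if $m=\infty$. Let $\l(z)<m$ and $\dot q(\Gamma_z)>0$. Almost surely, the posterior of $q(\Gamma_{z0})/q(\Gamma_z)$ converges weakly to the point mass at $\dot\theta:=\dot q(\Gamma_{z0})/\dot q(\Gamma_z)$. If $\dot\theta\ne\odt$, then almost surely $p_y$ grows exponentially in $n$ for every prefix $y$ of $z$.
\end{proposition}

\noindent{\bf Proof.}
Almost surely $n_z/n\to\dot q(\Gamma_z)$ and $\Delta_z:=n_{z0}/n_z-\odt\to\dot\theta-\odt$. So the Beta law of $\theta_z$ under $\tP$ concentrates at $\dot\theta$. The ratio $q(\Gamma_{z0})/q(\Gamma_z)$ is $\theta_z$ if $z\in T$ and $\odt$ otherwise. This settles the case $\dot\theta=\odt$.

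Let $\dot\theta\neq\odt$. The weight $w_y$ is $n_y+1$ times a fair binomial probability. Hence $w_y\le n+1$ for all $y$, and $w_z\le(n+1)e^{-2n_z\Delta_z^2}$ by Hoeffding's inequality. Since $p_y\ge\odt$ for all $y$, the recursion gives $p_z\ge1/(8w_z)$, and each step toward the root loses at most a factor $4(n+1)$. So for every prefix $y$ of $z$,
\[
  p_y\;\ge\;(8(n+1))^{-\l(z)-1}\,e^{2n_z\Delta_z^2},
\]
which grows exponentially. Summing over these prefixes, $\tP[z\notin T]\le\sum_y(1-g_y)=\sum_y1/(2p_y)\to0$.\qed

\medskip
By induction on the level, the posterior of every cell mass $q(\Gamma_z)$ with $\l(z)\le m$ concentrates at $\dot q(\Gamma_z)$. For the children of a $\dot q$-null cell, use that their mass is at most that of the parent. For $m=\infty$ this is weak consistency. For $m<\infty$ it gives $p(x|D)\to2^m\dot q(\Gamma_z)$, where $\Gamma_z$ is the level-$m$ cell containing $x$.

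\section{THE ALGORITHM}\label{secAlg}

\paradot{What it computes}
Let $m=\infty$ and let the data be distinct. Fix a point $x$ and a number $R\ge1$. By Theorem~\ref{thmMain}, the call Infer$(\epsilon)$ returns $p(D)$, $E[h(x)|D]$, $E[\bar h|D]$, and $P[N=k|D]$ for $k<R$.

\begin{quote}
{\bf\boldmath Infer$(z)$}\\
1. If $n_z\le1$, return $\big(1,\ \one[x\in\Gamma_z],\ 1,\ (a_k)_{k<R}\big)$.\\
2. Divide the points of $\Gamma_z$ between its halves, and call Infer$(z0)$ and Infer$(z1)$.\\
3. Compute $p_z$ by (\ref{eqRec}), and $g_z=1-1/(2p_z)$.\\
4. Return $\big(p_z,\ H_z(x),\ \bar H_z,\ (d_z(k))_{k<R}\big)$, computed by Theorem~\ref{thmMain}(iii).
\end{quote}

This is Hutter's BayesTree algorithm, except that his version stores logarithms and keeps descending in a cell that holds $x$ and one data point different from $x$. The recursions hold at every node, so the extra descent does not change the output. Both versions are therefore exact.

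\paradot{Running time}
We count arithmetic operations on reals. There are $2|K|+1$ calls. Once the factorials are tabulated, in time $O(n)$, a call costs $O(R^2)$ plus the time for dividing its points.

\begin{proposition}[Cost]\label{propTime}
Fix $R$, and let $D$ consist of $n\ge2$ distinct points.
\begin{itemize}
\item[(a)] The time is $O(nm_0)$, where $m_0:=\log_2(2/\delta)$ and $\delta$ is the least distance between data points. It is $O(n+|K|)$ if the data are sorted or the counts $n_z$ are given.
\item[(b)] Let the data be i.i.d.\ from $\dot q$, and suppose there are $M,\alpha>0$ with $\dot q(A)\le M|A|^\alpha$ for every Borel set $A$ of length $|A|$. Then almost surely $|K|=O(n)$ and $K$ has depth $O(\log n)$. The time is thus $O(n)$ for sorted data or given counts, and $O(n\log n)$ otherwise.
\end{itemize}
\end{proposition}

\noindent{\bf Proof.}
(a) A node of $K$ has $2^{-\l(z)}>\delta$, so $K$ occupies fewer than $m_0$ levels. Each level holds at most $n$ points and costs $O(n)$. For given counts no division is needed. For sorted data, locate the midpoint of $\Gamma_z$ by a doubling search from both ends. This costs $O(1)$, plus $O(1)$ for each $i\ge0$ with $\min(n_{z0},n_{z1})\ge2^i$. The nodes of $K\cup\partial K$ with at least $2^i$ points form a tree with at most $n2^{-i}$ childless nodes, hence with fewer than $n2^{-i}$ nodes having two children. Sum over $i$.

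(b) Write $K_n$ for the tree of the first $n$ points, and $X_n:=|K_{n+1}|-|K_n|$. Then $X_n$ counts the cells that contain $x^{n+1}$ and exactly one earlier point. If $X_n>j$, then $x^{n+1}$ falls into a leaf of $K_n$ holding one point, and stays with that point for $j$ further levels. The leaf cells are disjoint, so this confines $x^{n+1}$ to a set of length at most $2^{-j}$ determined by the past. Hence
\[
  \Pr[X_n>j\mid x^1,\dots,x^n]\le M2^{-\alpha j}\qquad(j\ge0).
\]
So the conditional means of the $X_n$ are at most $C:=M/(1-2^{-\alpha})$, and their second moments are bounded. Averages of martingale differences with bounded second moments tend to zero almost surely \cite[Sec.~VII.9]{Fel71}. Therefore $\limsup|K_n|/n\le C$ almost surely.

Two given points share a cell of level $l$ with probability at most $M2^{-\alpha l}$. For $l=\lceil\frac4\alpha\log_2n\rceil$, the tree $K_n$ thus reaches level $l$ with probability at most $Mn^{-2}$. The Borel--Cantelli lemma gives the depth bound.\qed

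\paradot{Remarks}
Linear size is asserted in \cite{Hut04} for regular distributions, with no precise condition. In expectation it was proved by Devroye \cite{Dev84} for square-integrable densities. By H\"older's inequality, the condition in (b) holds for every density in $L^r$ with $r>1$. This includes all bounded densities, hence almost every draw from the prior, and also the singular example $\dot q(x)\propto(1-x)^{-1/2}$ of \cite{Hut04}.

The mere existence of a density is not enough. For each $k\ge1$, spread mass $2^{-k}$ uniformly over the cell whose address is $k-1$ ones followed by $8^k$ zeros. By Borel--Cantelli, for all large $k$ this cell receives at least two of the first $n=4^k$ points, and then $|K_n|\ge8^k=n^{3/2}$.

Adding a point $x$ changes $p_z$ only on the path of $x$. If the $p_z$ are stored, $p(x|D)$ for $x\notin D$ therefore costs one step per level until $x$ is separated from the data. Under (b) this is almost surely $O(\log n)$ for the next sample point.

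\section{DISCUSSION}\label{secDisc}

Exact inference in the tree mixture model rests on three facts. A cell with at most one point has weight 1, the product (\ref{eqKey}) telescopes, and a tree grown with fair coins is finite. The last fact is what handles infinite depth, and something of its kind is needed, because the recursion alone does not determine the evidence. With no data, for instance, any value $u_0>1$ at the root extends to a bounded positive solution by giving the nodes of level $l+1$ the value $u_{l+1}=\sqrt{2u_l-1}$. Finiteness of the biased tree certifies that (\ref{eqRec}) is the right solution.

The proof of parts (i)--(iii) carries over to any splitting probability $s\in(0,\odt]$, with the recursion $p_z=1-s+sp_{z0}p_{z1}/w_z$, since $\rho=1-s+s\rho^2$ still forces $\rho=1$. For $s>\odt$ the tree is infinite with positive probability, and our argument does not apply as it stands. That case, and randomly chosen split directions, are covered by the more general theory of \cite{WM10}.

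\end{document}
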